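# Variable Selection via Generalized Bayesian Information Criterion When the True Model Has More Random Regressors Than Observations

Claude

*Autonomous unpublished manuscript*

We study the generalized Bayesian information criterion (GBIC) for normal linear regression with natural conjugate priors, allowing the true model to be larger than the sample size $N$. Each model has a fixed number of non-stochastic regressors and $O(N^2)$ random regressors. The latter have i.i.d. symmetric sub-Gaussian entries, true coefficients of order one and a fixed isotropic prior. We first prove that GBIC chooses consistently between the true model and a rival whenever one of them has at most $N+o(N)$ regressors. We then consider models with $K_S,K_T\ge(1+\delta)N$ random regressors that differ in $d$ of them, and show that a consistent rule exists if and only if $N^2d/(K_SK_T)\to\infty$. GBIC attains this threshold if the rival is at least as large as the true model, and otherwise under a balance condition whose constant cannot be improved. An explicit correction of GBIC attains it without that condition.

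**Keywords** Variable selection; Natural conjugate prior; Marginal likelihood; Overparameterized regression.

**Mathematics Subject Classification** Primary 62J05; Secondary 62F15, 60B20.

**Running title** GBIC with more regressors than observations.

## 1 Introduction

A basic requirement on a criterion for choosing regressors is consistency: the true model should be preferred with probability tending to one. For models of fixed size, this holds for the BIC of Schwarz (1978) (see Nishii, 1984) and for Bayes factors under suitable $g$-priors (Fernández et al., 2001). Kabe and Kanazawa (2014, Theorem 3.1) proved it for the GBIC of Konishi et al. (2004) with natural conjugate priors. Their proof replaces the posterior mode by the least squares estimator, and it needs a fixed number of regressors.

For models of growing size, Shang and Clayton (2011) established consistency under normal priors. Moreno et al. (2010) and Wang and Maruyama (2016) found consistency regions of Bayes factors for nested and nonnested pairs whose dimensions may be proportional to $N$. However, the constant of proportionality has to be less than one.

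When the pool of regressors exceeds $N$, consistency is known for the extended BIC (Chen and Chen, 2008), for sparsity priors (Yang et al., 2016) and, under strongly correlated designs, for the criterion of Zhang et al. (2026). Here too the true model is smaller than $N$, and an underfitted rival is detected through its failure to reproduce the mean of the response. A rival of rank $N$ reproduces every response exactly, so this kind of separation vanishes.

Under a proper prior, the marginal likelihood remains well defined for such models. Hanin and Zlokapa (2023) and Hodgkinson et al. (2023) use it to assess interpolating models, and Jiang et al. (2016) and Dicker and Erdogdu (2016) use it to estimate variances. It is also known that specially designed statistics can detect or measure a dense signal in $K$ isotropic regressors once $N\gg\sqrt K$ (Ingster et al., 2010; Dicker, 2014; Kong and Valiant, 2018), and that coefficients can be tested in the presence of a dense nuisance (Zhu and Bradic, 2018). To our knowledge, however, no information criterion or Bayes factor has been shown to select a true model with more than $N$ non-random coefficients.

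In this paper we prove such a result for GBIC. We keep the non-stochastic regressors of Kabe and Kanazawa (2014) and add $O(N^2)$ regressors with i.i.d. symmetric sub-Gaussian entries, coefficients of order one and an isotropic prior. In this setting, GBIC detects a single wrong variable in models of size $N+o(N)$. Under a balance condition on the coefficients, it also separates models of size $o(N^2)$ that differ in a fixed fraction of their variables. Neither range can be enlarged by any method.

Two ideas in the proofs come from earlier work. We transfer the symmetry of the design to the coefficients, as Dicker and Erdogdu (2016) did with rotations of Gaussian designs. We also use the column-by-column method of random matrix theory (Bai and Silverstein, 2010).

Section 2 writes GBIC in a form that needs no rank condition. Section 3 proves consistency, Section 4 shows that the conditions are sharp, and Section 5 discusses the scope of the results. Auxiliary lemmas are in the appendix.

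## 2 Generalized Bayesian Information Criterion

GBIC is $-2$ times the logarithm of a Laplace approximation to the marginal likelihood. Unlike BIC, it retains the prior density and the determinant of the Hessian. The model with the smaller value is selected.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|a\|_H^2=a'Ha$. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

### 2.1 GBIC for a Linear Regression Model of Arbitrary Size

Let $x_1,x_2,\ldots$ be random $N\times1$ regressors. For an index set $J$, let $X_J$ be the matrix with columns $x_i$, $i\in J$, and let $K_J$ be the size of $J$. We compare the true model $M_T$ with a rival $M_r\ne M_T$:

$$
M_j:\quad y=Z_j\gamma_j+X_J\beta_j+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_N). \tag{2.1}
$$

Here $(j,J)=(T,T)$ or $(r,S)$, the matrix $Z_j$ is non-stochastic with a fixed number $m_j\ge0$ of columns, and $m_j+K_J\ge1$. The natural conjugate prior is

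$$
\begin{pmatrix}\gamma_j\\ \beta_j\end{pmatrix}\Big|\,\sigma^{-2}\sim\mathcal N\left(\begin{pmatrix}b_{0j}\\0\end{pmatrix},\ \sigma^2\begin{pmatrix}B_{0j}&0\\0&\kappa I\end{pmatrix}\right),\qquad \sigma^{-2}\sim\mathcal G\Big(\frac{\nu_0}2,\frac{\lambda_0}2\Big). \tag{2.2}
$$

The hyper-parameters $b_{0j}$, $B_{0j}>0$ and $\kappa,\nu_0,\lambda_0>0$ are arbitrary but fixed. Put $\nu=N+\nu_0$, $\rho=1/\kappa$ and

$$
W_J=X_JX_J',\quad V_J=W_J/K_J,\quad R_J=(\rho I+W_J)^{-1},\quad t_J=\operatorname{tr}R_J,\quad L_J=\log\det(\rho I+W_J).
$$

Define also

$$
\begin{aligned}
q_j&=\kappa\lambda_0+\min_a\left\{\|y-Z_ja\|_{R_J}^2+\kappa(a-b_{0j})'B_{0j}^{-1}(a-b_{0j})\right\},\\
\ell_j&=\log\det(I+\rho B_{0j}Z_j'R_JZ_j).
\end{aligned} \tag{2.3}
$$

Up to a term common to all models, the criterion of Kabe and Kanazawa (2014, Eq. (2.17)) is

$$
\mathrm{GBIC}(M_j)=\nu\log q_j+L_J+\ell_j+\log(m_j+K_J+\nu-2); \tag{2.4}
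$$

see Appendix A. Without its last term, (2.4) is $-2$ times the exact log marginal likelihood, again up to a common term. All our proofs remain valid when that term is deleted, so the results also hold for the Bayes factor.

## 3 Consistency of GBIC in (2.4)

Let $\gamma,\beta$ and $\sigma^2>0$ be the true parameters. They are non-random, and only $\beta$ depends on $N$. Put

$$
A=S\cap T,\quad D=T\setminus S,\quad E=S\setminus T,\quad U=S\cup T,\quad d=K_D+K_E,
$$

and $\Delta_N=\mathrm{GBIC}(M_r)-\mathrm{GBIC}(M_T)$. Whenever the denominators are nonzero, let

$$
\Lambda_N=\frac{N^2d}{K_SK_T},\qquad w=\frac{|\beta_D|^2}{|\beta|^2},\qquad \omega_N=\frac{2wK_T+K_S-K_T}{d}.
$$

Thus $\omega_N>0$ means that the fraction $w$ of the signal lost by the rival exceeds one half of the fraction $1-K_S/K_T$ of regressors that it saves.

**Theorem 3.1.** *We have $\Delta_N\xrightarrow{p}\infty$, and hence*

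$$
\Pr\{\mathrm{GBIC}(M_T)<\mathrm{GBIC}(M_r)\}\to1,
$$

*if either*

(i) $\limsup\min(K_S,K_T)/N\le1$, *or*

(ii) $\liminf\min(K_S,K_T)/N>1$, $\ \Lambda_N\to\infty$ *and* $\liminf\omega_N>0$,

*provided that the following assumptions hold.*

**Assumption 3.1.** *The entries of $Z_r$ and $Z_T$ are bounded, and the eigenvalues of $Z_j'Z_j/N$ are bounded away from zero. Either all columns of $Z_T$ are columns of $Z_r$, or $\min_a|Z_T\gamma-Z_ra|^2\ge cN$.*

**Assumption 3.2.** *The entries of the $x_i$ are i.i.d. and independent of $\varepsilon$. Their distribution is fixed, symmetric and sub-Gaussian with variance one. Moreover, $K_S,K_T\le CN^2$.*

**Assumption 3.3.** *For $B=A$ and $B=D$, $\ |\beta_B|^2\ge cK_B$ and $\sum_{i\in B}\beta_i^4\le CK_B$.*

When $K_S=K_T=0$, part (i) is the theorem of Kabe and Kanazawa (2014) with fixed hyper-parameters and a common prior on $\sigma^{-2}$. Assumption 3.1 collects the design conditions that their proof uses.

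Assumption 3.3 implies $|\beta_B|^2\asymp K_B$, and it holds if $c\le|\beta_i|\le C$. The balance condition $\liminf\omega_N>0$ is automatic when $K_S\ge K_T$, because $wK_T\ge cK_D$ and $d=2K_D+K_S-K_T$. It holds against every rival if $\min_i\beta_i^2\ge(\tfrac12+c)|\beta|^2/K_T$.

Part (ii) follows from an expansion of $\Delta_N$. For $0\le x\le1$, let

$$
\psi(x)=\sum_{n\ge1}\frac{x^n}{n(n+1)}.
$$

Then $\psi(0)=0$, $\psi(1)=1$ and, for $x<1$,

$$
\tfrac12\le\psi'(x)\le\frac1{2(1-x)},\qquad x+x^2\psi'(x)=-\log(1-x). \tag{3.1}
$$

**Theorem 3.2.** *Let $Z_r$ and $Z_T$ have bounded entries, let Assumptions 3.2 and 3.3 hold, and let $K_S,K_T\ge(1+\delta)N$ for a fixed $\delta>0$. Put*

$$
\mu_N=N\left\{\log\Big(1+\frac{wN}{K_S-N}\Big)-\psi\Big(\frac N{K_S}\Big)+\psi\Big(\frac N{K_T}\Big)\right\}.
$$

(i) $\Delta_N\ge\mu_N-O_p(1+\sqrt{\Lambda_N})$. *If $K_S=O(K_T)$, then $\Delta_N=\mu_N+O_p(1+\sqrt{\Lambda_N})$.*

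(ii) *If $\omega_N\ge0$, then $\mu_N\ge\omega_N\Lambda_N/2$.*

(iii) *If $\max_i|\beta_i|$ is bounded and $\omega_N\ge\omega_0>0$, then $\Pr\{\Delta_N\le0\}\le Ce^{-c\Lambda_N}$.*

The constants in (iii) depend on the rival only through its hyper-parameters, $m_r$ and the constants in the hypotheses. Consider a list $\mathcal M$ of rivals that satisfy these hypotheses uniformly. By the union bound, GBIC prefers $M_T$ to all of them with probability tending to one if $\min\Lambda_N\to\infty$ and $\log\#\mathcal M=o(\min\Lambda_N)$.

*Proof of Theorem 3.2.* We use the facts (P1)–(P3) and the lemmas of Appendix B. Suppose first that $\max_i|\beta_i|$ is bounded. Fix $1\le u\le c_1N$ with $c_1$ small, and put

$$
e_u=\sqrt{u\Lambda_N}+u,\qquad g=X_T\beta,\qquad F_J=g'V_J^{-1}g/|\beta|^2,\qquad \tau=N/(K_S-N).
$$

Each estimate in Steps 1–3 holds with probability at least $1-Ce^{-u}$. Inverses of singular matrices are understood in the Moore–Penrose sense.

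The entries of $g/|\beta|$ are i.i.d. and uniformly sub-Gaussian with variance one. By (P1) and (P2), the eigenvalues of $V_S$ and $V_T$ lie in $[c_0,1/c_0]$, and

$$
\max_{i\in U}|x_i|^2+|\varepsilon|^2\le CN,\qquad |g|^2\asymp NK_T,\qquad \|W_B-K_BI\|_F\le CN\sqrt{K_B} \tag{3.2}
$$

for $B=A,D,E,T$. In particular, $F_S\asymp F_T\asymp N$.

*Step 1: removing the noise and the prior.* We claim that

$$
q_j=\kappa\lambda_0+\frac{|\beta|^2F_J}{K_J}\{1+O(u/N)\},\qquad L_J+\ell_j=N\log K_J+\log\det V_J+O(1). \tag{3.3}
$$

We have $(1-C/N)W_J^{-1}\le R_J\le W_J^{-1}$ and $\|Z_j'R_JZ_j\|\le C$, which gives the second formula. For the first, put $h=\varepsilon+Z_T\gamma-Z_jb_{0j}$, so that $|h|^2\le CN$. Minimizing in (2.3) gives

$$
q_j-\kappa\lambda_0=\|g+h\|_{R_J}^2-O\big(|Z_j'R_J(g+h)|^2\big).
$$

Changing the signs of rows of the random design preserves its law and changes the corresponding signs in $R_Jg$. Hoeffding's inequality therefore gives, for each column $z$ of $Z_r$ or $Z_T$,

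$$
|z'R_Jg|\le C\sqrt u\,|R_Jg|\le C\sqrt{uNK_T}/K_J .
$$

The same bound holds for $|\varepsilon'R_Jg|$ by independence. Also $\|h\|_{R_J}^2+|Z_j'R_Jh|\le CN/K_J$. Since $\|g\|_{R_J}^2\asymp NK_T/K_J$, all other terms have relative size $O(u/N)$. This proves (3.3).

The term $\kappa\lambda_0$ changes $q_T$ by a factor $1+O(1/N)$. It can only increase $q_r$, and it does so by a factor $1+O(1/N)$ when $K_S=O(K_T)$. Assumption 3.2 and $d\ge|K_S-K_T|$ give

$$
\frac{\max(K_S,K_T)}{\min(K_S,K_T)}\le1+C\Lambda_N, \tag{3.4}
$$

so $|\log(K_S/K_T)|\le C\sqrt{\Lambda_N}$. Hence (2.4) yields

$$
\Delta_N\ge N\log\frac{F_S}{F_T}+\log\frac{\det V_S}{\det V_T}+O(e_u), \tag{3.5}
$$

with equality when $K_S=O(K_T)$.

*Step 2: the quadratic forms.* Let $a_A=1/K_S-1/K_T$, $a_D=-1/K_T$ and $a_E=1/K_S$. Then

$$
V_S-V_T=\sum_{B=A,D,E}a_B(W_B-K_BI),\qquad \sum_{B=A,D,E}a_B^2K_B=\frac d{K_SK_T}.
$$

With $\Gamma=V_S^{-1}-V_T^{-1}$, (3.2) gives

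$$
\|\Gamma\|_F\le C\|V_S-V_T\|_F\le C\sqrt{\Lambda_N}. \tag{3.6}
$$

The law of $H=X_T'\Gamma X_T$ is invariant under sign changes and under permutations within $A$ and within $D$. Moreover, $\|H\|_F\le CK_T\sqrt{\Lambda_N}$ and $\|H\|\le CK_T$. By Lemma B.1,

$$
F_S-F_T=\sum_{B=A,D}\theta_B\operatorname{tr}(W_B\Gamma)+O(e_u),\qquad \theta_B=\frac{|\beta_B|^2}{K_B|\beta|^2}\le\frac C{K_T}, \tag{3.7}
$$

where an empty block is omitted.

The numbers $x_i'V_J^{-1}x_i$, $i\in J$, are exchangeable, lie in $[0,CN]$ and have average exactly $N$. Condition on their unordered values and apply Hoeffding's inequality for sampling without replacement to $B$ or to $J\setminus B$. For $B\subset J$ this gives

$$
\operatorname{tr}(W_BV_J^{-1})=K_BN+O\Big(N\sqrt{u\min(K_B,K_J-K_B)}\Big). \tag{3.8}
$$

For $(B,J)=(A,S),(A,T),(D,T)$, the minimum is at most $\min(d,K_T)$. Since $K_S\le K_T+d$,

$$
\frac{N^2\min(d,K_T)}{K_T^2}\le2\Lambda_N. \tag{3.9}
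$$

These three remainders therefore contribute $O(e_u)$ to (3.7).

For the pair $(D,S)$, the matrix $X_D$ is independent of $V_S$. By (P1) and Lemma B.2(i),

$$
\operatorname{tr}(W_DV_S^{-1})=K_DN(1+\tau)+O\Big(K_DN\sqrt{u/K_S}+\sqrt{uK_DN}+u\Big).
$$

This remainder also contributes $O(e_u)$, by $K_D\le\min(d,K_T)$ and (3.9). Hence $F_S-F_T=Nw\tau+O(e_u)$.

Next, $X_T'W_T^{-1}X_T$ is a projection of rank $N$. Lemma B.1 with the single block $T$ gives

$$
F_T=N+O(\sqrt{uN}). \tag{3.10}
$$

We have $w\le CK_D/K_T$ and $\tau\le CN/K_S$, so $Nw^2\tau^2\le C\Lambda_N$. It follows that $F_S=(1+w\tau)F_T+O(e_u)$, and therefore

$$
N\log(F_S/F_T)=N\log(1+w\tau)+O(e_u). \tag{3.11}
$$

*Step 3: the determinants.* For $J=S,T$ we have $N^2(1/K_J-1/K_U)\le\Lambda_N$. Lemma B.2(ii), applied to $S\subset U$ and to $T\subset U$, gives

$$
\log\frac{\det V_S}{\det V_T}=-N\psi(N/K_S)+N\psi(N/K_T)+O(e_u).
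$$

Together with (3.5) and (3.11), this proves

$$
\Pr\{\Delta_N<\mu_N-Ce_u\}\le Ce^{-u}, \tag{3.12}
$$

and the corresponding two-sided bound when $K_S=O(K_T)$.

Boundedness of $\beta$ was used only in (3.7) and (3.10). Under Assumption 3.3 alone, Lemma B.1 gives the remainders $O_p(\sqrt{\Lambda_N})$ and $O_p(\sqrt N)$ there. Taking $u$ fixed and large proves (i).

*Step 4: the leading term.* Put $x=N/K_S=\tau/(1+\tau)$ and $s=1-K_S/K_T$. Then $N/K_T=(1-s)x$ and $\omega_N\Lambda_N/2=Nx(w-s/2)$.

If $s\le0$, then $\log(1+w\tau)\ge wx$ and $\psi((1-s)x)-\psi(x)\ge-sx/2$, which gives (ii). If $s>0$, then (3.1) gives

$$
\psi(x)-\psi((1-s)x)\le\tfrac12\log(1+s\tau)\le\log(1+s\tau/2).
$$

For $s/2\le w\le1$ we also have $\log(1+w\tau)-\log(1+s\tau/2)\ge(w-s/2)x$. This proves (ii).

Finally, $\Lambda_N\le2N$, so we may take $u=c_2\Lambda_N$ in (3.12), with $c_2$ so small that $Ce_u<\omega_0\Lambda_N/2$. This proves (iii), which is trivial when $c_2\Lambda_N<1$. □

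*Proof of Theorem 3.1.* Part (ii) follows from Theorem 3.2(i) and (ii).

For part (i) it suffices to argue along subsequences. We may assume that $K_B/N\to\alpha_B\in[0,\infty]$ for each of the index sets above, and that $K_T$ is constant or tends to infinity. By hypothesis, $\min(\alpha_S,\alpha_T)\le1$. Put

$$
y^\circ=g+\varepsilon,\qquad Q_J=\|y^\circ\|_{R_J}^2,\qquad v=\sigma^2+|\beta|^2,\qquad v_D=\sigma^2+|\beta_D|^2,
$$

where again $g=X_T\beta$. Let $\iota=0$ if all columns of $Z_T$ are columns of $Z_r$, and $\iota=1$ otherwise. Inequalities below hold with probability tending to one.

**(a) $d=o(N)$.** Here $\alpha_S=\alpha_T=\alpha_U\le1$. By Lemmas B.3(i) and B.4(ii), $t:=t_S\xrightarrow p\infty$ and $Q_T\asymp N$.

Lemma B.4(i) with $H=R_T-R_U$ gives $Q_T-Q_U=O_p(K_E)$. With $H=R_S-R_U$, it gives $\|X_A\beta_A+\varepsilon\|_H^2=O_p(K_D)$. For this second $H$, (P1) and $X_D'R_UX_D\le I$ give

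$$
\|X_D\beta_D\|_H^2\ge|\beta_D|^2\{(1+o_p(1))t-1\}.
$$

Hence $Q_S-Q_U\ge cK_Dt$. With $n=K_D+\iota$, Lemma B.4(iii) yields $q_r\ge Q_T+cnt-O_p(1+d)$ and $q_T\le Q_T+C$. Therefore

$$
\nu\log(q_r/q_T)\ge N\log(1+cnt/N)-O_p(1+d).
$$

For the determinants, concavity and Markov's inequality give, when $K_D\ge1$,

$$
L_U-L_S\le K_D\log\{1+\operatorname{tr}(R_SW_D)/K_D\}\le K_D\log t+O_p(K_D).
$$

Adding the columns of $E$ one at a time gives

$$
L_U-L_T\ge\sum_{i\in E}\log(1+x_i'R_{U\setminus\{i\}}x_i).
$$

The summands are nonnegative and identically distributed, and they tend to infinity in probability by (P1) and Lemma B.3(i). So the sum is at least $a_NK_E$ with $a_N\xrightarrow p\infty$.

Since $t_T\le t+\kappa d$, Lemma B.4(iii) also gives $\ell_r-\ell_T\ge(m_r-m_T)\log t-O_p(1+d)$. Altogether,

$$
\Delta_N\ge N\log(1+cnt/N)-(K_D+m_T-m_r)\log t+a_NK_E-O_p(1+d). \tag{3.13}
$$

If $n=0$, then $m_r\ge m_T$ and $K_E+m_r-m_T\ge1$, so (3.13) diverges. If $n\ge1$, then eventually $N/n\ge m_T+2$. As $k\log(1+ct/k)$ increases in $k$, the first term of (3.13) is at least $n(m_T+2)\log t-Cn$. Thus

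$$
\Delta_N\ge n\log t+a_NK_E-O_p(n+K_E)\xrightarrow p\infty .
$$

From now on, $\alpha_D>0$ or $\alpha_E>0$. Put $G_j=\log\{q_j/(Nv)\}+L_J/N$. Since $\kappa\lambda_0\le q_j=O_p(Nv)$ and $\ell_j=O(\log N)$,

$$
\Delta_N=N(G_r-G_T)+O_p(\log N).
$$

In cases (b)–(d) we show that $G_r-G_T\ge c$.

The formulas (3.3) for $J=T$ and (3.10) do not involve $S$, so they hold in probability whenever $\alpha_T>1$. Using them in that case, and Lemmas B.3 and B.4 otherwise, we obtain

$$
G_T\le\begin{cases}\log(\sigma^2/v)+o_p(1)&\text{if }K_T\text{ is constant},\\ (K_T/N)\log N-\log v+O_p(1)&\text{if }\alpha_T<1,\\ -\psi(1/\alpha_T)+o_p(1)&\text{if }\alpha_T\ge1.\end{cases} \tag{3.14}
$$

The middle bound tends to $-\infty$ if $K_T\to\infty$. To see this, use $v\asymp K_T$ and treat $K_T\le N/\log N$ and $K_T>N/\log N$ separately.

For the rival, let $\Phi_S\ge0$ be as in Lemma B.3(iii). Lemma B.4 gives

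$$
G_r\ge\log\frac{v_D+\kappa\lambda_0/t_S}{v}+\Phi_S+o_p(1), \tag{3.15}
$$

$$
q_r\ge(1+o_p(1))\,v\min(1,N/K_S)\qquad\text{if }K_T\to\infty. \tag{3.16}
$$

**(b) $\alpha_S>1$.** Then $\alpha_T\le1$ and $t_S\le C$. If $K_T$ is constant, (3.15) gives $G_r\ge\log\{(\sigma^2+c)/v\}+o_p(1)$, which suffices by (3.14). If $K_T\to\infty$, then (3.16) and Lemma B.3(ii) give $G_r\ge-\psi(1/\alpha_S)+o_p(1)$. This suffices because $\psi(1/\alpha_S)<1$ and $G_T\le-1+o_p(1)$.

**(c) $\alpha_S\le1$, $\alpha_D=0$ and $\alpha_E>0$.** Then $\alpha_T<\alpha_S\le1$. If $K_T\le N/\log N$, then (3.14) and (3.15) give $G_r-G_T\ge\Phi_S-O_p(1)\xrightarrow p\infty$. Otherwise (3.14), (3.16) and Lemma B.3(ii) give $G_r-G_T\ge(\alpha_S-\alpha_T+o_p(1))\log N$.

**(d) $\alpha_S\le1$, $\alpha_D>0$ and $(\alpha_S,\alpha_T)\ne(0,\infty)$.** Here $K_T\le K_D+K_S=O(K_D)$, so $v_D/v\ge c$. If $\alpha_S>0$, then $G_r\xrightarrow p\infty$ by (3.15), while $G_T\le o_p(1)$. If $\alpha_S=0$, then $v_D/v\to1$ and $G_r\ge o_p(1)$, while $G_T\le-c$ because $0<\alpha_T<\infty$.

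**(e) $\alpha_S=0$ and $\alpha_T=\infty$.** Let $P_S$ be the orthogonal projection onto the column space of $X_S$. Then $R_S\ge\kappa(I-P_S)$ and

$$
\mathbb E|P_Sy^\circ|^2\le N|\beta_A|^2+v_DK_S\le CK_SK_T.
$$

Also $|y^\circ|^2=|g|^2+O_p(K_T)$ and $|g|^2\asymp NK_T$. Lemmas B.3 and B.4(iii) therefore give

$$
q_r\ge\kappa|g|^2\Big\{1-O_p\Big(\frac{1+K_S}N\Big)\Big\},\qquad L_S+\ell_r=N\log\rho+(K_S+m_r)\log N+O_p(1+K_S).
$$

Put $b=N/\sqrt{K_T}$ and $H=X_T'(I-V_T^{-1})X_T$. Then $\operatorname{tr}H/K_T=\operatorname{tr}V_T-N=O_p(b)$, and $\|H\|_F\le CK_Tb$ by (3.2). Lemma B.1 gives $F_T=|g|^2/|\beta|^2+O_p(b)$. By (3.3), Lemma B.2(ii) and $\psi(x)\ge x/2$,

$$
q_T=\frac{|g|^2}{K_T}\Big\{1+O_p\Big(\frac{1+b}N\Big)\Big\},\qquad L_T+\ell_T\le N\log K_T-\frac{b^2}2+O_p(1+b).
$$

Substituting into (2.4),

$$
\Delta_N\ge(K_S+m_r)\log N+\nu_0\log K_T-\log(K_T/N)+\frac{b^2}2-O_p(1+K_S+b).
$$

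Since $N\le K_T\le CN^2$, this is at least $(K_S+m_r-1+\nu_0)\log N-O_p(1+K_S)$. It diverges because $K_S+m_r\ge1$ and $\nu_0>0$. □

## 4 Sharpness of the Conditions

The two conditions in Theorem 3.1(ii) play different roles. Every method needs $\Lambda_N\to\infty$. The balance condition belongs to GBIC, and a change of the prior model probabilities removes it.

**Theorem 4.1.** *Let $Z_r$ and $Z_T$ have bounded entries, let Assumption 3.2 hold, and let $K_S,K_T\ge(1+\delta)N$.*

(i) *Suppose that $\Lambda_N\not\to\infty$. Fix $\sigma^2,\gamma_T,\gamma_r$ and any rule for choosing between the two models. Then, under one of the models, there are coefficients satisfying Assumption 3.3 for which the error probability does not tend to zero. (If that model is $M_r$, the assumption is read with $S$ and $T$ exchanged.)*

(ii) *Suppose that $\Lambda_N\to\infty$, and let $\eta=\Lambda_N^{-1/4}$. Under Assumption 3.3, the criterion*

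$$
\mathrm{GBIC}(M_j)+(1-\eta)N\psi(N/K_J) \tag{4.1}
$$

*selects the true model with probability tending to one, whichever of the two it is.*

(iii) *Suppose that Assumption 3.3 holds, $\min(K_S,K_T)/N\to\infty$, $\Lambda_N\to\infty$ and $\limsup\omega_N<0$. Then GBIC selects the wrong model with probability tending to one.*

*Proof.* (i) Pass to a subsequence on which $\Lambda_N$ is bounded and each of $K_A,K_D,K_E$ is constant or tends to infinity. By (3.4), $K_S\asymp K_T$.

In each model, set the coefficients of blocks of constant size equal to one. Draw the other coefficients independently, from $\mathcal N(0,1)$ under $M_T$ and from $\mathcal N(0,K_T/K_S)$ under $M_r$. By the law of large numbers, Assumption 3.3 holds with fixed constants with probability tending to one.

Given the design, $y$ is normal under $M_j$. Its mean $a_j$ satisfies $|a_j|^2=O_p(N)$, and its covariance is

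$$
\Sigma_j=\sigma^2I+K_TV_J-\Xi_j,
$$

where $\Xi_j$ comes from the blocks of constant size and $\|\Xi_j\|_F=O_p(N)$. By (P2), all eigenvalues of $\Sigma_r$ and $\Sigma_T$ are of order $K_T$ with probability tending to one. On this event the Kullback–Leibler divergence between the two laws satisfies

$$
\mathrm{KL}\le C\|\Sigma_r-\Sigma_T\|_F^2/K_T^2+C|a_r-a_T|^2/K_T .
$$

By (3.6), the right-hand side is $O_p(1)$.

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). After averaging over the design, their sum is bounded away from zero. Discarding the coefficients that violate Assumption 3.3 changes this sum by $o(1)$. Hence some non-random coefficients have the stated property.

(ii) The rule treats the two models symmetrically, so let $M_T$ be true. By Theorem 3.2(i), the difference of the two criteria is at least

$$
N\log(1+w\tau)-\eta N\{\psi(N/K_S)-\psi(N/K_T)\}-O_p(\sqrt{\Lambda_N}).
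$$

We have $\log(1+w\tau)\ge wN/K_S$ and $w\ge cK_D/K_T$. Also $\frac12\le\psi'\le C$ on $[0,1/(1+\delta)]$. For large $N$, the non-random part is therefore at least

$$
\frac{N^2}{K_SK_T}\Big\{(c-C\eta)K_D+\frac\eta2K_E\Big\}\ge\frac{\eta\Lambda_N}2=\frac{\Lambda_N^{3/4}}2 .
$$

This dominates the remainder.

(iii) Here $K_S<K_T$ eventually, so $\Delta_N=\mu_N+O_p(\sqrt{\Lambda_N})$. In the notation of Step 4, $x\to0$ and $Nx(w+|s|)\le C\Lambda_N$. Since $\psi'(0)=\frac12$,

$$
\mu_N=Nx(w-s/2)+o(\Lambda_N)=\{\omega_N/2+o(1)\}\Lambda_N.
$$

Hence $\Delta_N\xrightarrow p-\infty$. □

## 5 Conclusion and Discussion

Under Assumptions 3.1–3.3, the consistency of GBIC extends to true models with more regressors than observations. Table 1 summarizes the results for models of comparable size.

**Table 1:** Consistency under Assumptions 3.1–3.3. In the last three rows, both models have at least $(1+\delta)N$ random regressors and the stated requirement is necessary for every method. In the two middle rows it is sufficient for (4.1), and for GBIC when $\liminf\omega_N>0$.

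| Number of random regressors | Requirement |
|---|---|
| at most $N+o(N)$ | the models differ |
| of order $N$ | $d\to\infty$ |
| of order $N^a$, $1<a<2$ | $d/N^{2a-2}\to\infty$ |
| of order $N^2$ | no rule is consistent |

The prior scale $\kappa$ need not match the true coefficients, since it does not appear in $\mu_N$. The shape of the prior does matter. It treats all coefficients of the random regressors alike, so GBIC may discard a block that is much weaker than the rest. Theorem 4.1(iii) shows that the factor one half in the balance condition cannot be lowered.

The results have limits. They concern pairs of models and lists of well-separated models, and they require coefficients of order one. They do not replace the theory of all-subsets search for sparse models or the theory of weak signals. The growing part of the design must have i.i.d. entries, and correlated designs are a natural subject for further work. Small-sample behaviour has not been examined here.

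## A Derivation of Eq. (2.4)

Let $\tilde X=[Z_j\ X_J]$ have $p$ columns, and let $\tilde b$ and $\sigma^2\tilde B$ be the prior mean and covariance in (2.2). The posterior scale parameter is

$$
\lambda_1=\lambda_0+\min_b\{|y-\tilde Xb|^2+(b-\tilde b)'\tilde B^{-1}(b-\tilde b)\},
$$

whatever the rank of $\tilde X$. Kabe and Kanazawa (2014, Eqs. (2.17)–(2.19)) evaluate their criterion at the minimizer and at $\sigma^{-2}=\phi:=(\nu-1)/\lambda_1$. Up to common terms, the likelihood and the prior contribute

$$
p\log(2\pi)-(\nu+p-2)\log\phi+\log\det\tilde B+\phi\lambda_1 .
$$

Their remaining terms contribute

$$
(p-2)\log\phi+\log\det(\tilde X'\tilde X+\tilde B^{-1})+\log(p+\nu-2)-p\log(2\pi).
$$

Up to common terms, the sum is

$$
\nu\log\lambda_1+\log\det(I+\tilde X\tilde B\tilde X')+\log(p+\nu-2).
$$

The first two terms are those of $-2$ times the log of the multivariate $t$ marginal density. Minimizing first over the coefficients of $X_J$ gives $\kappa\lambda_1=q_j$. Finally, $I+\tilde X\tilde B\tilde X'=\kappa(R_J^{-1}+\rho Z_jB_{0j}Z_j')$ has log determinant $N\log\kappa+L_J+\ell_j$. This gives (2.4).

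## B Auxiliary lemmas

Besides the inequalities of Hoeffding (1963), we use the following published results.

**(P1)** (Rudelson and Vershynin, 2013.) Let $x$ have independent, centred, uniformly sub-Gaussian entries of variance one, and let $H$ be fixed. With probability at least $1-2e^{-u}$,

$$
|x'Hx-\operatorname{tr}H|\le C(\sqrt u\,\|H\|_F+u\|H\|).
$$

**(P2)** (Rudelson and Vershynin, 2009; Vershynin, 2018, Theorem 4.6.1.) Let $X$ be $n\times k$ with entries as in Assumption 3.2. If $k\ge(1+\delta)n$, the eigenvalues of $XX'/k$ lie in a fixed interval $[c_0,1/c_0]$ with probability at least $1-Ce^{-ck}$. For every $k$, $\|XX'-kI\|\le C(\sqrt{nk}+n)$ with probability at least $1-2e^{-n}$.

The last bound implies $\|XX'-kI\|_F\le Cn\sqrt k$. For $k<n$, use $\operatorname{rank}XX'\le k$.

**(P3)** (Rio, 2009.) For martingale differences $d_i$ and $p\ge2$, $\ \|\sum d_i\|_{L^p}^2\le(p-1)\sum\|d_i\|_{L^p}^2$.

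**Lemma B.1.** *Let an index set be split into one or two blocks. Let $H$ be a random symmetric matrix whose law is invariant under conjugation by sign changes and by permutations within blocks. Let $a$ be non-random with $\sum_{i\in B}a_i^4\le C\,\#B$ on each block $B$. Then*

$$
a'Ha=\sum_B\frac{|a_B|^2}{\#B}\sum_{i\in B}H_{ii}+O_p(\|H\|_F).
$$

*If $\max_i|a_i|\le C$, the remainder is at most $C(\sqrt u\|H\|_F+u\|H\|)$ in absolute value with probability at least $1-Ce^{-u}$.*

*Proof.* The norms of $H$ are invariant. We may therefore fix $H$, permute $a$ uniformly within blocks, and give it independent random signs.

The off-diagonal part then has second moment $2\sum_{i\ne k}\mathbb E(a_i^2a_k^2)H_{ik}^2\le C\|H\|_F^2$. For bounded $a$, apply (P1) to the signs, given the permutation.

The diagonal part $\sum a_i^2H_{ii}$ has the stated mean. Split it by block and by the sign of $H_{ii}$. Randomly permuted values are negatively associated (Joag-Dev and Proschan, 1983). So the variance and the moment generating function of each piece are at most those for independent summands. This gives variance at most $C\|H\|_F^2$ and, for bounded $a$, the deviation bound $C\sqrt u\|H\|_F$. □

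In the next lemma, $W_k$ and $V_k$ refer to the first $k$ columns, and $V_\infty=I$. The centring terms are the familiar Marchenko–Pastur values. What we need is a remainder that is uniform in $k$ and $l$ and stays small when they are close.

**Lemma B.2.** *Let the entries be as in Assumption 3.2, let $(1+\delta)N\le k\le l\le\infty$ with $k$ finite, and let $1\le u\le c_1N$. With probability at least $1-Ce^{-u}$,*

(i) $\ |\operatorname{tr}V_k^{-1}-Nk/(k-N)|\le CN\sqrt{u/k}$;

(ii) $\ \left|\log\dfrac{\det V_k}{\det V_l}+N\psi(N/k)-N\psi(N/l)\right|\le C\left\{N\sqrt{u(1/k-1/l)}+u\right\}$.

*Proof.* Let $f(s)=1/\max(s,c_0)$ and $2\le p\le4N$. Adding $xx'/k$ to a symmetric matrix raises its ordered eigenvalues by a total of $|x|^2/k$. Replacing a column $x$ by $\tilde x$ thus changes $\operatorname{tr}f(V_k)$ by at most $C(|x|^2+|\tilde x|^2)/k$, which has $L^p$ norm at most $CN/k$. By (P3) for the Doob martingale,

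$$
\|\operatorname{tr}f(V_k)-\mathbb E\operatorname{tr}f(V_k)\|_{L^p}\le CN\sqrt{p/k}. \tag{B.1}
$$

Put $\xi_k=x_{k+1}'f(V_k)x_{k+1}/k$. Write $\xi_k-\mathbb E\xi_k=\zeta_k+\chi_k$, where $\zeta_k=\xi_k-\operatorname{tr}f(V_k)/k$. The $\zeta_k$ are martingale differences. By (P1) and (B.1),

$$
\|\zeta_k\|_{L^p}\le C\sqrt{pN}/k,\qquad \|\chi_k\|_{L^p}\le CN\sqrt p\,k^{-3/2}\le C\sqrt{pN}/k. \tag{B.2}
$$

Outside an event of probability $Ce^{-ck}$, we have $\xi_k/(1+\xi_k)=x_{k+1}'W_{k+1}^{-1}x_{k+1}$. The $k+1$ numbers $x_i'W_{k+1}^{-1}x_i$ are exchangeable, lie in $[0,1]$ and sum to the rank of $W_{k+1}$. Hence

$$
\mathbb E\frac{\xi_k}{1+\xi_k}=\frac N{k+1}+O(e^{-ck}).
$$

Since $\mathbb E\xi_k\le C$ and $\operatorname{Var}\xi_k\le CN/k^2$, Taylor's formula gives

$$
\mathbb E\xi_k=\tau_k+O(N/k^2),\qquad \tau_k=N/(k-N). \tag{B.3}
$$

Part (i) follows from (P2), (B.1), (B.3) and Markov's inequality with $p=2u$.

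For (ii), let $l$ be finite. Outside an event of probability $\sum_{i\ge k}Ce^{-ci}\le Ce^{-cN}$,

$$
\log\frac{\det W_l}{\det W_k}=\sum_{i=k}^{l-1}\log(1+\xi_i)=\sum_{i=k}^{l-1}\Big\{\log(1+\tau_i)+\frac{\xi_i-\tau_i}{1+\tau_i}+O\big((\xi_i-\tau_i)^2\big)\Big\}.
$$

Take $p=2u$ and note that $\sum_{i\ge k}N/i^2\le C$. In $L^p$ norm:

- the terms $\zeta_i$ contribute at most $Cp$, by (P3) and (B.2);
- the terms $\chi_i$ contribute at most $CN\sqrt p\,(k^{-1/2}-l^{-1/2})\le CN\sqrt{p(1/k-1/l)}$;
- the biases (B.3) and the quadratic remainders contribute at most $Cp$.

By (3.1), the bounded monotone function $-\log(1-N/s)$, $s\ge k$, is the derivative of $N\log s-N\psi(N/s)$. Therefore

$$
\sum_{i=k}^{l-1}\log(1+\tau_i)=N\log(l/k)-N\psi(N/l)+N\psi(N/k)+O(1).
$$

Markov's inequality gives (ii). For $l=\infty$, let $l\to\infty$ with $N$ fixed and use $V_l\to I$ almost surely. □

**Lemma B.3.** *Let the entries be as in Assumption 3.2, and let $K_J/N\to\alpha\in[0,\infty]$.*

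(i) *We have $\kappa(N-K_J)\le t_J\le\kappa N$ and $\|R_J\|=o_p(t_J)$, and adding a column lowers $t_J$ by at most $\kappa$. If $\alpha\le1$, then $t_J\xrightarrow p\infty$. If $\alpha=1$, then $t_J=o_p(N)$. If $\alpha>1$, then $t_J=(1+o_p(1))N/(K_J-N)$.*

(ii) *If $\alpha<1$, then $L_J=N\log\rho+K_J\log N+O_p(K_J)$. If $\alpha>1$, then $L_J/N=\log K_J-\psi(1/\alpha)+o_p(1)$. If $\alpha=1$, then*

$$
\min(K_J,N)\log N-O_p(N)\le L_J\le N\log N-N+o_p(N).
$$

(iii) *The quantity $\Phi_J=\log(t_J/N)+L_J/N$ is nonnegative, and $\Phi_J\xrightarrow p\infty$ if $0<\alpha\le1$.*

*Proof.* We have $R_J\le\kappa I$, and $\kappa$ is an eigenvalue of multiplicity at least $N-K_J$. Adding a column $x$ lowers the trace by $x'R_J^2x/(1+x'R_Jx)\in[0,\kappa]$ and does not decrease $L_J$.

The claims for $\alpha>1$ follow from (P2) and Lemma B.2. For $\alpha\le1$, enlarge $J$ to $\lceil(1+\delta)N\rceil$ columns, apply those claims, and let $\delta\downarrow0$. This gives the rest of (i) and the upper bound for $\alpha=1$ in (ii). The formula for $\alpha<1$ follows from (P2) applied to $X_J'$.

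For the lower bound at $\alpha=1$, add the columns one at a time. By (P1) and a union bound, with probability tending to one, column $i+1$ increases $L$ by at least $\log\{\kappa(N-i)/2\}$ for every $i<\min(K_J,N-\sqrt N)$. Sum these bounds and use $\prod_{0\le i<N}(1-i/N)\ge e^{-N}$.

The arithmetic–geometric mean inequality gives $\Phi_J\ge0$. For $0<\alpha\le1$, part (ii) gives

$$
\Phi_J\ge\log t_J-(1-K_J/N)_+\log N-O_p(1).
$$

If $N-K_J\le N/\log N$, this is at least $\log t_J-O_p(1)$. Otherwise $t_J\ge\kappa N/\log N$, and it is at least $(K_J/N)\log N-\log\log N-O_p(1)$. Both bounds diverge. □

**Lemma B.4.** *In the setting of the proof of Theorem 3.1(i), the following hold.*

(i) *Let $H$ be a function of $(W_A,W_D,W_E)$ with $0\le H\le R_J$ and rank at most $k$. Then $\mathbb E\|\varepsilon\|_H^2\le Ck$, and $\mathbb E\|X_B\beta_B\|_H^2\le Ck$ for $B\in\{A,D\}$ with $B\subset J$.*

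(ii) *We have $Q_S=(1+o_p(1))\big(v_Dt_S+\|X_A\beta_A\|_{R_S}^2\big)$, where*

$$
\|X_A\beta_A\|_{R_S}^2=\begin{cases}(1+o_p(1))|\beta_A|^2&\text{if }\alpha_S\le1,\\ (N/K_S)\{|\beta_A|^2+O_p(\sqrt{K_A})\}&\text{if }\alpha_S>1.\end{cases}
$$

*If $\alpha_T\le1$, then $Q_T=(1+o_p(1))(\sigma^2t_T+|\beta|^2)$.*

(iii) *We have $\ell_j=m_j\log(1+t_J)+O_p(1)$ and $q_T\le Q_T+C$. With probability tending to one,*

$$
q_r\ge\kappa\lambda_0+Q_S-2\Omega+c\,\iota\,t_S,
$$

*where $\Omega$ is both $o_p(Q_S)$ and $O_p(1+K_D)$.*

*Proof.* (i) By invariance under signs and permutations, $\mathbb E(X_B'HX_B)$ is a multiple of the identity. For nonempty $B$ this gives

$$
\mathbb E\|X_B\beta_B\|_H^2=\frac{|\beta_B|^2}{K_B}\,\mathbb E\operatorname{tr}(HW_B).
$$

Now use $\operatorname{tr}(HW_B)\le\operatorname{tr}(HR_J^{-1})\le k$. For $\varepsilon$, use $\operatorname{tr}H\le\kappa k$.

(ii) The vector $e=X_D\beta_D+\varepsilon$ is independent of $X_S$, and $e/\sqrt{v_D}$ satisfies the hypothesis of (P1). Since $\|R_S\|_F^2\le\|R_S\|t_S=o_p(t_S^2)$, we get $\|e\|_{R_S}^2=(1+o_p(1))v_Dt_S$. The cross term $e'R_SX_A\beta_A$ has conditional mean zero and conditional variance at most $v_D\|R_S\|\,\|X_A\beta_A\|_{R_S}^2$. It is therefore negligible relative to $v_Dt_S+\|X_A\beta_A\|_{R_S}^2$.

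Let $\alpha_S\le1$. The matrix $I-X_S'R_SX_S$ is positive semidefinite, and its expectation is

$$
\mathbb E\{(1+x_i'R_{S\setminus\{i\}}x_i)^{-1}\}\,I=o(1)I
$$

by (P1) and Lemma B.3(i). Markov's inequality gives the claim. Taking $S=T$ in this argument gives the formula for $Q_T$.

Let $\alpha_S>1$, so that $K_A\le K_T=O(N)$. For $H=X_A'R_SX_A$, (P2) gives $\|H\|_F\le\|R_S\|\,\|W_A\|_F=O_p(N\sqrt{K_A}/K_S)$. Formula (3.8), whose proof needs only $K_J\ge(1+\delta)N$, gives $\operatorname{tr}H=(N/K_S)\{K_A+O_p(\sqrt{K_A})\}$. Now apply Lemma B.1.

(iii) The law of $R_J$ is invariant under conjugation by signed permutations. Let $Z$ be non-stochastic, with bounded entries and a fixed number of columns. Lemma B.1 and polarization give

$$
Z'R_JZ=t_J\{Z'Z/N+o_p(1)\}. \tag{B.4}
$$

This proves the formula for $\ell_j$. Taking $a=\gamma$ in (2.3) gives $q_T\le Q_T+C$.

Now let $Z=Z_r$ if $\iota=0$, and $Z=[Z_r\ \ Z_T\gamma]$ if $\iota=1$. By Assumption 3.1, the eigenvalues of $Z'Z/N$ are bounded away from zero. Let

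$$
H=R_SZ(Z'R_SZ)^{-1}Z'R_S,\qquad \Omega=\|y^\circ\|_H^2 .
$$

Thus $\Omega$ is the squared length of the projection of $y^\circ$ onto the columns of $Z$ in the $R_S$ inner product. For $z=Z_T\gamma-Z_ra$, Pythagoras' theorem and the inequality $\|h+z\|^2\ge\frac12\|z\|^2-\|h\|^2$ give

$$
\|y^\circ+z\|_{R_S}^2\ge Q_S-2\Omega+\tfrac12\|z\|_{R_S}^2 .
$$

By (B.4), $\|z\|_{R_S}^2\ge c\,\iota\,t_S$ uniformly in $a$. This proves the bound on $q_r$.

The coordinates of $R_Sy^\circ$ have independent symmetric signs given their absolute values, so $|Z'R_Sy^\circ|^2=O_p(|R_Sy^\circ|^2)$. With (B.4), this gives $\Omega=O_p(\|R_S\|Q_S/t_S)=o_p(Q_S)$. Finally, $H\le R_S$ has bounded rank. Part (i) and $\mathbb E\|X_D\beta_D\|_H^2=|\beta_D|^2\,\mathbb E\operatorname{tr}H\le CK_D$ give $\Omega=O_p(1+K_D)$. □
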